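# A (Distribution Specific) Dimension for Learning with Certainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that knows the domain distribution, and decides for itself when to stop, can often return an accurate hypothesis with probability one. Schuurmans and Greiner showed that a simple procedure S does this optimally, and that it succeeds exactly on the "uniformly reducible" concept spaces. This condition essentially restates that S stops, and they asked for a structural parameter that predicts S's expected sample size.

We introduce a VC-type dimension $D_\epsilon$, based on shattering random points *between two fixed concepts*. Our results cover every class of Borel concepts on a standard Borel domain, including classes of infinite VC dimension. Learning with certainty is possible at every accuracy, with expected sample size bounded over targets, if and only if every $D_\epsilon$ is finite. The optimal worst case expected sample size lies between $D_{4\epsilon}/8$ and $114\,D_\epsilon^2\ln(e/\epsilon)/\epsilon$, and some spaces attain the upper bound up to a constant. A second parameter, obtained by adapting the spread lemma, determines this sample size up to one logarithmic factor and a factor of 2 in the accuracy.

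## 1 Introduction

We consider concept learning when the domain distribution is known and the learner is never allowed to be inaccurate. Schuurmans and Greiner (1997) call this *certainly approximately correct* (CAC) learning. Their procedure S waits until one hypothesis is close to every concept that still fits the data. Under a regularity condition, they show that S is optimal, and that a space is CAC-learnable iff it is *uniformly reducible*: for each $\epsilon$, some fixed number of examples eliminates all $\epsilon$-bad concepts with probability bounded away from zero, whatever the target.

**Structural issue:** Distribution free PAC-learnability is explained by the VC dimension (Blumer et al., 1989), and distribution specific PAC-learnability by covering numbers (Benedek and Itai, 1991). Uniform reducibility offers no such explanation. Schuurmans and Greiner left open the problem of finding a covering number, or a generalized VC dimension, that gives tight bounds on S's expected sample size in general.

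Later work leaves two obstacles.

1. The standard upper bounds for consistent learners, in terms of Alexander's capacity or the doubling dimension, also involve the VC dimension (Giné and Koltchinskii, 2006; Bshouty, Li and Long, 2009; see also Hanneke, 2016; Kupavskii and Zhivotovskiy, 2020). They can be infinite when S is fast. Packing lower bounds can stay bounded while S becomes arbitrarily slow.

2. Talagrand (1987) characterized *uniform convergence* under a fixed distribution: it fails iff almost all finite samples from some set of positive measure are shattered. But uniform convergence is stronger than CAC-learning requires. So is the shrinking width property of Vidyasagar and Kulkarni (2000).

Taking Talagrand's theorem as our model, we give a shattering condition that is both necessary and sufficient. It comes with two-sided bounds that are polynomially related on every space. To our knowledge, neither was previously available.

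**Overview:** Section 2 sets up the model, and Section 3 motivates the dimension with an example. Section 4 states the characterization, shows that its bounds are sharp, and gives the second parameter. Section 5 treats truncated learners, and Section 6 says what remains open. The longer proofs are in the Appendix.

## 2 Distribution specific CAC-learning

A concept space $(C,\mathrm P)$ consists of a probability measure P on a standard Borel space $X$ and a nonempty class $C$ of Borel sets. We identify sets with their indicator functions and write $d(a,c)=\mathrm P(a\triangle c)$. Let $\overline C$ be the closure of $C$ among Borel sets under $d$. Throughout, $0<\epsilon<1$.

A possibly randomized learner $L$ observes independent points $x_1,x_2,\ldots\sim\mathrm P$ labeled by a target $c\in C$. It stops at a time $T^L$ and returns a Borel set $h$.

**Definition 1 (CAC-learning)** *$L$ is an $\epsilon$-CAC-learner if, for every $c\in C$, with probability 1 it stops and $d(h,c)\le\epsilon$. The space is* boundedly CAC-learnable *if for every $\epsilon$ there is such a learner with $\sup_c\mathrm E\,T^L<\infty$.*

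No regularity condition on $C$ is needed if we run S on a countable dense subclass $C_0\subseteq C$. One exists because $L^1(\mathrm P)$ is separable. We use the following fact repeatedly.

> $(*)$ For $c\in\overline C$ and any $t$, almost surely there are members of $C_0$ arbitrarily close to $c$ that agree with $c$ on $x_1,\dots,x_t$.

To see this, choose $c_k\in C_0$ with $\sum_k d(c_k,c)<\infty$ and apply the Borel–Cantelli lemma.

> **Procedure S** $(C_0,\mathrm P,\epsilon)$
> - After $t\ge0$ examples, let $V_t$ be the set of members of $C_0$ consistent with them.
> - If some Borel set $h$ is within $\epsilon$ of all of $V_t$, stop and return $h$.

(The admissible pairs $(V,h)$ form a closed subset of a Polish space. By the Jankov–von Neumann selection theorem, S can therefore be made universally measurable, which is all we ask of a learner.)

Let $\tau_c(\epsilon)$ be the first $t$ at which all of $V_t$ is within $\epsilon$ of the target $c$. The next proposition is Schuurmans and Greiner's optimality theorem, in the form we need.

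**Proposition 1** *For each target $c$, almost surely: any hypothesis returned by S is $\epsilon$-accurate, $T^S\le T^L$ for any given $\epsilon$-CAC-learner $L$, and*
$$\tau_c(2\epsilon)\le T^S\le\tau_c(\epsilon).\tag{1}$$

*Proof.* By $(*)$, $c$ lies in the closure of $V_t$, so the returned $h$ is within $\epsilon$ of $c$. The triangle inequality then gives the left side of (1). The choice $h=c$ gives the right side.

Fix $b\in C_0$ and $t$, and run $L$ on targets $b$ and $c$ with the same points and coins. If the run on $c$ stops at time $t$ with $b\in V_t$, both runs return the same $h$. So $d(h,b)\le\epsilon$ almost surely on this event. There are countably many pairs $(b,t)$, so S's stopping condition almost surely holds when $L$ stops. ∎

The optimal sample efficiency is therefore
$$T(\epsilon)=\sup_{c\in C}\mathrm E\,T^S .$$
Uniform reducibility at accuracy $\epsilon$ says that $\inf_c\mathrm P(\tau_c(\epsilon)\le t)>0$ for some $t$. By independent repetition and Markov's inequality, this is equivalent to $\sup_c\mathrm E\,\tau_c(\epsilon)<\infty$. By (1), uniform reducibility at all accuracies is thus the same as bounded CAC-learnability.

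**Note 1** *The original definition of CAC-learning does not mention boundedness, but the equivalence needs it. Put mass $2^{-j-1}$ on a symbol $e_j$ for each $j\ge1$, and spread the rest uniformly on $[0,1]$. Let $c_j$ consist of $e_j$ and the reals whose $j$th binary digit is 1. Waiting for a positive symbol identifies the target exactly. Until then, infinitely many concepts at mutual distance at least $1/4$ remain consistent, so the space is not uniformly reducible.*

## 3 A simple example

We add a marker point to a familiar kind of class without uniform convergence (cf. Pestov, 2010). Let $X=[0,1]\cup\{\star\}$. The marker $\star$ has mass $p\le1/2$, and the remaining mass is uniform. The class $C=C_0$ contains $\emptyset$ and all sets $X\setminus F$, where $F\subset[0,1]$ is a union of $k\ge0$ closed intervals with rational endpoints and total length at most $2^{-k}/16$. Take $\epsilon=1/8$.

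For target $\emptyset$, any finite sample from $[0,1]$ fits inside some $F$, so S stops exactly when $\star$ appears. For any other target, one positive example stops S, since every nonempty concept is within $1/16$ of $X$. Hence
$$T(1/8)=1/p .$$

The usual parameters cannot detect $p$. For every $p$, the VC dimension is infinite and uniform convergence fails. Covering numbers are bounded independently of $p$ at each scale: concepts with large $k$ are close to $X$, and for the rest we can round the endpoints.

Now fix a nonempty concept $a$, draw $n$ points, and let an adversary label each one according to either $\emptyset$ or $a$. Can the class fit all these *hybrid* labelings?

If $\star$ is absent, it almost surely can. If both $\star$ and a point of $a\cap[0,1]$ are present, it cannot, because no concept makes $\star$ negative and the other point positive. So the probability of fitting all hybrids lies between $(1-p)^n$ and $(1-p)^n+(17/32)^n$. It crosses $1/2$ at $n=\Theta(1/p)$, which is the order of S's sample size.

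## 4 The hybrid dimension: General theory

**Definition 2 (Hybrid dimension)** *A sequence $x_1,\dots,x_n$ is* shattered between *$a$ and $c$ if, for every choice of labels $y_i\in\{a(x_i),c(x_i)\}$, some $b\in C_0$ has $b(x_i)=y_i$ for all $i$. Let $\sigma_n(a,c)$ be the probability of this event under $\mathrm P^n$, and put*
$$n(a,c)=\sup\{n:\sigma_n(a,c)\ge1/2\}.$$
*With suprema over all $a,c\in C$ such that $d(a,c)>\epsilon$, and $\sup\emptyset=0$, define*
$$s_\epsilon=\sup n(a,c),\qquad D_\epsilon=\sup n(a,c)\,d(a,c).$$
*We call $D_\epsilon$ the* hybrid dimension *at scale $\epsilon$.*

Thus $s_\epsilon$ counts all the sampled points, while $D_\epsilon$ counts the expected number on which $a$ and $c$ disagree. Clearly $\epsilon s_\epsilon\le D_\epsilon\le s_\epsilon$, and $\sigma_n$ is nonincreasing in $n$. By $(*)$, none of these quantities depends on the choice of $C_0$. A sequence that repeats a point of $a\triangle c$ is never shattered.

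For the sharpest form of the upper bound, let $\varphi(r)=r\ln(e/r)$ and, over the same pairs,
$$U_\epsilon=\sup n(a,c)^2\,\varphi(d(a,c)).$$

**Theorem 1** *For every concept space and every $\epsilon$,*
$$\frac{s_{4\epsilon}}8\ \le\ T(\epsilon)\ \le\ 114\,U_\epsilon\ \le\ 114\,\min\Big\{s_\epsilon^2,\ \frac{D_\epsilon^2}{\epsilon}\ln\frac e\epsilon\Big\}.$$
*In particular, a space is boundedly CAC-learnable* iff *its hybrid dimension is finite at every scale.*

The main content is the upper bound. When S is slow, a bad concept survives, but it may be a different concept for every sample. The theorem extracts a *single* pair, chosen before the sample is drawn, for which *all* hybrid labelings can be fitted.

The constants are universal. So a family of spaces can be learned with certainty from polynomially many expected examples iff its hybrid dimension is polynomially bounded.

**Note 2** *Always $D_\epsilon\le\mathrm{VCdim}(C)+1$. Indeed, a shattered sample has at most $\mathrm{VCdim}(C)$ points in $a\triangle c$, and any median of a binomial distribution is at least the integer part of its mean. Section 3 shows that $D_\epsilon$ can be finite when the VC dimension is not.*

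Schuurmans and Greiner observed that some finitely coverable spaces are not uniformly reducible, and that these seem pathological. We can now say exactly which spaces they are.

**Theorem 2** *A space is boundedly CAC-learnable* iff *both of the following hold:*

1. *It has a finite $\epsilon$-cover for every $\epsilon$.*
2. *There are no $a,c\in\overline C$ with $d(a,c)>0$ such that almost every sample of every finite size is shattered between $a$ and $c$.*

Next we show that, for the same dimension and accuracy, both ends of Theorem 1 occur. In particular, neither the square nor the logarithm can be removed.

**Theorem 3** *Let $k\ge3$ and $M\ge2$ be integers, and let $\epsilon=1/(8M)$. There are two finite spaces, each with $D_\epsilon,D_{4\epsilon}=\Theta(k)$ and $s_\epsilon,s_{4\epsilon}=\Theta(k/\epsilon)$, for which respectively*
$$T(\epsilon)=\Theta\Big(\frac k\epsilon\Big)\qquad\text{and}\qquad T(\epsilon)=\Theta\Big(\frac{k^2}\epsilon\ln\frac1\epsilon\Big).$$
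*The implied constants are absolute.*

A closer estimate must therefore use more information about the space. One source is a teacher who knows the target but must not concentrate on unlikely examples.

**Definition 3 (Teaching cost)** *A finite list $Z$ of points* $\epsilon$-teaches *$c$ if every $b\in C_0$ that agrees with $c$ on $Z$ has $d(b,c)\le\epsilon$. A random finite list $Z=(z_i)$ is* $\kappa$-spread *if, for all $r\ge1$ and Borel $B\subseteq X^r$,*
$$\mathrm E\,\#\{(i_1,\dots,i_r)\text{ distinct}:(z_{i_1},\dots,z_{i_r})\in B\}\le\kappa^r\,\mathrm P^r(B).$$
*Let $\kappa_\epsilon(c)$ be the infimum of those $\kappa\ge0$ for which some $\kappa$-spread list almost surely $\epsilon$-teaches $c$.*

Since $\mathrm E|Z|\le\kappa$, this cost is at least 1 unless the empty list teaches, in which case it is 0.

**Theorem 4** *For every concept space, target $c$ and accuracy $\epsilon$,*
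$$\tfrac14\,\kappa_{2\epsilon}(c)\ \le\ \mathrm E\,T^S\ \le\ 4\,\kappa_\epsilon(c)\big(\log_2\kappa_\epsilon(c)+3\big),$$
*where the right side is read as 0 if $\kappa_\epsilon(c)=0$.*

The upper bound is an application of the spread lemma of Frankston, Kahn, Narayanan and Park (2021). To cover arbitrary distributions, we adapt the proof of Mossel, Niles-Weed, Sun and Zadik (2022).

**Note 3** *The logarithm in Theorem 4 is needed. Take $\emptyset$ and the singletons of $M$ equally likely points, with $\epsilon=1/(4M)$. The list of all points is $M$-spread and teaches every target. For target $\emptyset$, however, S must see every point, which takes at least $M\ln M$ examples on average.*

## 5 Truncation: Choosing the cutoff

Schuurmans and Greiner obtain a PAC-learner with bounded sample size by cutting S off at its $\delta$-tail. This requires knowing where the tail begins. The hybrid parameters supply a cutoff for every boundedly CAC-learnable space.

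**Proposition 2** *If $U_\epsilon<\infty$, then for every target $c$, every $\delta\in(0,1)$, and every integer*
$$N\ge 90\,U_\epsilon+11\,s_\epsilon\ln(1/\delta),$$
*we have $\mathrm P(T^S>N)\le\mathrm P(\tau_c(\epsilon)>N)<\delta$.*

Both terms are needed, up to constants. In Section 3, $\mathrm P(T^S>N)=(1-p)^N$ for target $\emptyset$, so the cutoff must be $\Omega(s_\epsilon\ln(1/\delta))$. Summing the tail bound gives the upper bound of Theorem 1, so Theorem 3 shows that the first term cannot be reduced.

## 6 Conclusions

Uniform reducibility can be replaced by a shattering condition: a space is boundedly CAC-learnable exactly when its hybrid dimension is finite at every scale. The dimension controls the optimal expected sample size polynomially, and the resulting upper bound is the best possible in terms of $D_\epsilon$ and $\epsilon$.

We have not determined $\mathrm E\,T^S$ within a constant factor on every space. Apart from constant changes of accuracy, the hybrid dimension leaves a quadratic gap and the teaching cost a logarithmic one. Each gap is unavoidable for its parameter. Whether some other simple parameter closes the gap entirely remains open.

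## Appendix: Proofs

### A.1 Theorem 1 and Proposition 2

**Lower bound:** Let $d(a,c)>4\epsilon$, let $\sigma_n(a,c)\ge1/2$, and put $k=\lfloor n/2\rfloor$. With probability at least $1/2$, some $b\in C_0$ agrees with $a$ on the first $k$ points and with $c$ on the next $k$. This $b$ is more than $2\epsilon$ from $a$ or from $c$. Hence
$$\mathrm P(\tau_a(2\epsilon)>k)+\mathrm P(\tau_c(2\epsilon)>k)\ge1/2 .$$
By (1), one of the two targets has $\mathrm E\,T^S\ge(k+1)/4\ge n/8$.

**Two lemmas:** Label $m$ random points by $a$, and $m$ further independent points by $c$. Let $g_m(a,c)$ be the probability that a single member of $C_0$ fits all $2m$ examples.

The first lemma passes from fitting this one labeling to fitting all hybrids. It is a replacement argument in the style of McDiarmid (1980).

**Lemma 1** *If $n\ge n(a,c)$, then $g_{2n+1}(a,c)\le3/4$.*

*Proof.* Consider finite lists of points, each with a nonempty set of allowed labels. Call a list *good* if every choice of allowed labels is fitted by some member of $C_0$. Sublists of good lists are good. Define two random extensions of a list.

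- Type A adds two independent points. The first is allowed only its $a$-label, and the second only its $c$-label.
- Type B adds nothing with probability $1/2$. Otherwise it adds one random point $x$ with allowed labels $\{a(x),c(x)\}$.

Fix a good list. Let $\alpha$ be the probability that adding one random $a$-labeled point makes it not good, and define $\beta$ likewise for $c$. Type A preserves goodness with probability at most $(1-\alpha)(1-\beta)$.

A point with allowed labels $\{a(x),c(x)\}$ preserves goodness iff each of these labels does separately. So type B preserves goodness with probability at least
$$1-\frac{\alpha+\beta}2\ \ge\ (1-\alpha)(1-\beta),$$
where we used $\alpha\beta\le(\alpha+\beta)/2$. For a list that is not good, both probabilities are zero.

Start with $m=2n+1$ independent type A extensions of the empty list. Replace them one at a time by type B extensions, conditioning each time on all the others. The probability of goodness never decreases, so $g_m\le\mathrm E\,\sigma_K$ with $K\sim\mathrm{Bin}(m,1/2)$. Since $\mathrm P(K\ge n+1)=1/2$ and $\sigma_{n+1}<1/2$, we get $g_m\le\frac12+\frac14$. ∎

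The second lemma replaces a survivor that depends on the sample by a fixed concept. Sharing an entropy cost among independent blocks is a familiar device in de Finetti-type theorems (e.g., Brandão and Harrow, 2013).

**Lemma 2** *Let $q,m\ge1$ be integers, and let every member of $A\subseteq C_0$ be within distance $p\le1$ of $c$. Suppose that with probability $\pi>0$ some member of $A$ agrees with $c$ on $qm$ random points. Then*
$$\sup_{a\in A}g_m(a,c)\ \ge\ \exp\Big(-\frac{\ln(1/\pi)+m\varphi(p)}q\Big).$$

*Proof.* Enumerate $A$. Let $\mu$ be the law of the first member that agrees with $c$ on the $qm$ points, given that one exists. For fixed $z\in X^m$ and $y\in\{0,1\}^m$, define:

- $\mu_z(y)=\mu\{a:a(z)=y\}$, where $a(z)$ is the vector of labels;
- $u_z(y)$, the probability that some $b\in C_0$ with $b(z)=y$ agrees with $c$ on $m$ random points.

Split the $qm$ points into $q$ blocks of size $m$. If the first survivor exists and labels $z$ by $y$, then the event defining $u_z(y)$ occurs in every block. The blocks are independent, so
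$$\pi\,\mu_z(y)\le u_z(y)^q.$$

Now draw $a\sim\mu$ and $z\sim\mathrm P^m$ independently. By definition, $g_m(a,c)=\mathrm E_z\,u_z(a(z))$. With $H$ denoting entropy in nats, Jensen's inequality gives
$$\mathrm E_a\,g_m(a,c)\ \ge\ \mathrm E\big[(\pi\,\mu_z(a(z)))^{1/q}\big]\ \ge\ \exp\Big(-\frac{\ln(1/\pi)+\mathrm E_zH(\mu_z)}q\Big).$$

Let $f(x)=\mu\{a:a(x)\ne c(x)\}$, so that $\mathrm Ef(x)\le p$. A bit with mean $r$ has entropy at most $\varphi(r)$, and $\varphi$ is concave and increasing on $[0,1]$. By subadditivity of entropy,
$$\mathrm E_zH(\mu_z)\le\sum_{i=1}^m\mathrm E\,\varphi(f(z_i))\le m\varphi(p).\qquad∎$$

**Proof of Proposition 2:** First, for $a,c\in C$ at positive distance,
$$n(a,c)\,d(a,c)\ge1/2.\tag{2}$$
Indeed, by Markov's inequality, a sample of size $\lfloor1/d(a,c)\rfloor$ has at most one point in $a\triangle c$ with probability at least $1/2$. Its only hybrid labelings are then those of $a$ and $c$, which are fitted by $(*)$.

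If no pair is more than $\epsilon$ apart, then $\tau_c(\epsilon)=0$, and both the proposition and the upper bound of Theorem 1 are trivial. Otherwise (2) gives $1\le s_\epsilon\le2U_\epsilon$.

Suppose $\mathrm P(\tau_c(\epsilon)>N)\ge\delta$. For $j\ge1$ let
$$A_j=\{a\in C_0:\ d(a,c)>\epsilon,\ \ 2^{-j}<d(a,c)\le2^{1-j}\}.$$
By the union bound, there is a $j$ such that, with $r=2^{-j}$, some member of $A_j$ survives $N$ examples with probability at least $\delta r$.

Let $n=\max_{a\in A_j}n(a,c)$, which is an integer between 1 and $s_\epsilon$. Let $d_*\in(r,2r]$ be the distance from $c$ of a maximizer. Put
$$m=2n+1\le3n,\qquad q=\lfloor N/m\rfloor,\qquad w=n\varphi(d_*).$$
Lemma 1 gives $g_m(a,c)\le3/4$ for all $a\in A_j$. So Lemma 2 gives
$$q\ln(4/3)\le\ln(1/\delta)+\ln(1/r)+m\varphi(2r),$$
and this also holds trivially if $q=0$.

By (2), $2w\ge\ln(e/d_*)\ge\max\{1,\ln(1/r)\}$. Also $\varphi(2r)\le2\varphi(r)\le2\varphi(d_*)$, so $m\varphi(2r)\le6w$. Since $1/\ln(4/3)<3.5$, we obtain $q\le3.5\ln(1/\delta)+28w$. Finally $nw\le U_\epsilon$, so
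$$N<m(q+1)\le3n\big(3.5\ln(1/\delta)+30w\big)\le11\,s_\epsilon\ln(1/\delta)+90\,U_\epsilon .$$
This is the contrapositive of the claim about $\tau_c(\epsilon)$. The comparison with $T^S$ is (1). ∎

**Upper bound:** We may assume $0<U_\epsilon<\infty$. Summing the tail bound,
$$\mathrm E\,\tau_c(\epsilon)\le\sum_{N\ge0}\min\Big\{1,\ e^{-(N-90U_\epsilon)/(11s_\epsilon)}\Big\}\le1+90U_\epsilon+11s_\epsilon\le114\,U_\epsilon .$$
Now apply (1). The last inequality of Theorem 1 holds because $\varphi\le1$ and, for $r>\epsilon$,
$$n^2\varphi(r)=(nr)^2\,\frac{\ln(e/r)}r\le(nr)^2\,\frac{\ln(e/\epsilon)}\epsilon .$$
The characterization follows from Proposition 1 and $D_\epsilon\le s_\epsilon$. ∎

### A.2 Theorem 2

We use two inequalities:
$$|\sigma_n(a,c)-\sigma_n(a',c')|\le n\big(d(a,a')+d(c,c')\big),\qquad \sigma_{qn}(a,c)\le\sigma_n(a,c)^q.\tag{3}$$
The first holds because the two events coincide on samples that avoid $a\triangle a'$ and $c\triangle c'$. The second holds because every block of a shattered sample is shattered.

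Suppose the space is boundedly CAC-learnable. Truncating S gives a PAC-learner. A space is PAC-learnable iff it has finite covers at all scales (Benedek and Itai, 1991), so condition 1 holds. If a pair at distance $r>0$ violated condition 2, then approximating it within $C$ and using (3) would give $s_{r/2}=\infty$. This contradicts Theorem 1.

Conversely, suppose condition 1 holds but the space is not boundedly CAC-learnable. By Theorem 1 there are $\epsilon>0$ and pairs $a_k,c_k\in C$ with $d(a_k,c_k)>\epsilon$ and $n(a_k,c_k)\ge k$. The closure $\overline C$ is complete and totally bounded. So a subsequence converges to a pair $a,c\in\overline C$ with $d(a,c)\ge\epsilon$.

The first inequality in (3) gives $\sigma_n(a,c)\ge1/2$ for every $n$. The second then gives $\sigma_n(a,c)\ge2^{-1/q}$ for every $q$. Thus $\sigma_n(a,c)=1$ for all $n$, and condition 2 fails. ∎

### A.3 Theorem 3

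**Parities:** Spread mass $2/M$ uniformly over $\mathbb F_2^k$, and put the rest on one extra point. Let $C$ consist of the linear functions on $\mathbb F_2^k$, each labeling the extra point 0. Distinct concepts are at distance $1/M=8\epsilon$.

Until the observed vectors span $\mathbb F_2^k$, each new vector raises their rank with probability at least $1/2$. Hence $T(\epsilon)\le kM$, and Theorem 1 gives $s_\epsilon=s_{4\epsilon}\le8kM$.

Now draw $\lfloor(k-1)M/8\rfloor$ points. By Markov's inequality, more than $k-2$ of them are vectors with probability at most $1/4$. Up to $k-2$ random vectors are linearly dependent with probability less than $1/4$, and independent vectors can be labeled arbitrarily. So
$$s_\epsilon\ge\max\{1,\lfloor(k-1)M/8\rfloor\}=\Omega(kM).$$
It follows that $D_\epsilon=D_{4\epsilon}=s_\epsilon/M=\Theta(k)$ and, by Theorem 1, that $T(\epsilon)=\Theta(kM)$.

**Small sets:** Let P be uniform on $R=k^2M$ points, and let $C$ contain all sets of at most $k^2$ points. A pair with $d(a,c)>\epsilon$ disagrees on $v$ points, where $k^2/8<v\le2k^2$.

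In a sample of size $n$, let $J$ count the pairs $i<j$ with $x_i=x_j\in a\triangle c$. Only overlapping pairs of indices are correlated, so
$$\mathrm EJ=\binom n2\frac v{R^2},\qquad \operatorname{Var}J\le\mathrm EJ+n(n-1)(n-2)\frac v{R^3}\le\Big(1+\frac{2n}R\Big)\mathrm EJ .$$
For $n=100kM$ we have $\mathrm EJ>300$ and $1+2n/R<68$. Shattering requires $J=0$, which has probability less than $1/2$ by Chebyshev's inequality. Hence $s_\epsilon\le100kM$ and $D_\epsilon\le200k$.

Next take $c=\emptyset$ and $|a|=k^2$, so that $d(a,c)=8\epsilon$. All subsets of $a$ are concepts, so $J=0$ implies shattering. For $n=kM$ we have $\mathrm EJ\le1/2$. Hence $s_{4\epsilon}\ge kM$ and $D_{4\epsilon}\ge k$.

Finally, for target $\emptyset$, S cannot stop while $k^2$ points remain unseen, since they form a consistent concept at distance $8\epsilon$. Therefore
$$T(\epsilon)\ge\sum_{i=k^2}^{R}\frac Ri\ge k^2M\ln M .$$
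Theorem 1 supplies the matching upper bound. ∎

### A.4 Theorem 4

**Lower bound:** By (1), we may assume $t=\mathrm E\,\tau_c(2\epsilon)$ is finite. Put $n=\lfloor2t\rfloor$. By Markov's inequality, $n$ random points $2\epsilon$-teach $c$ with probability at least $1/2$. Let $Z$ be such a sample, conditioned on teaching. Its expected number of $r$-tuples in $B$ is at most $2n^r\mathrm P^r(B)\le(2n)^r\mathrm P^r(B)$. So $\kappa_{2\epsilon}(c)\le4t\le4\,\mathrm E\,T^S$.

**Upper bound:** Treat lists as multisets, write $+$ for their union, and let sums over sublists range over subsets of indices. A *Poisson($\lambda$) sample* consists of a Poisson($\lambda$) number of independent points from P.

**Lemma 3** *Let $\mathcal F$ be a Borel family of finite multisets that is closed under adding points. Let $\kappa>0$, and let $Z$ be $\kappa$-spread and almost surely in $\mathcal F$. For each integer $k\ge0$, a Poisson($4\kappa k$) sample lies outside $\mathcal F$ with probability at most $2^{-k}\mathrm E|Z|$.*

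*Proof.* Put $\lambda=4\kappa$ and $\Lambda=\sum_{r\ge0}\lambda^r\mathrm P^r/r!$, viewed as a measure on multisets. A Poisson($\lambda$) sample has law $\Pi=e^{-\lambda}\Lambda$. Counting index subsets shows that, for $F\ge0$,
$$\int\sum_{I\subseteq Y}F(I,Y\setminus I)\,d\Lambda(Y)=\iint F(I,J)\,d\Lambda(I)\,d\Lambda(J).\tag{4}$$
The spread condition gives
$$\mathrm E\sum_{I\subseteq Z}F(I)\le\int4^{-|I|}F(I)\,d\Lambda(I).\tag{5}$$
In particular $Z$ has a density $\psi$ with respect to $\Lambda$. We take $\psi$ to be finite everywhere and zero outside $\mathcal F$.

Let $\rho(I)=\int\psi(I+J)\,d\Lambda(J)$. By (4), the left side of (5) equals $\int\rho F\,d\Lambda$. So $\rho(I)\le4^{-|I|}$ for $\Lambda$-almost every $I$. Applying (5) to the exceptional set shows that, almost surely, this bound holds for all $I\subseteq Z$.

Draw $W\sim\Pi$ independently of $Z$, and let $Y=Z+W$. By (4), $Y$ has density $\ell(Y)=\sum_{Z'\subseteq Y}\psi(Z')$ with respect to $\Pi$. Hence $\ell(Y)>0$ almost surely, and $\mathrm E[1/\ell(Y)]\le1$.

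Choose a sublist $Z'\subseteq Y$ with probability $\psi(Z')/\ell(Y)$, and let $Z_1$ be the part of $Z'$ that comes from $Z$. Since $Z'\in\mathcal F$, we have $Z_1+W\in\mathcal F$. Moreover,
$$\mathrm E\big[4^{|Z_1|}\mid Z,W\big]=\frac Q{\ell(Y)},\qquad\text{where }\ Q=\sum_{I\subseteq Z}\sum_{J\subseteq W}4^{|I|}\psi(I+J).$$
By (4), $\mathrm E[Q\mid Z]=\sum_{I\subseteq Z}4^{|I|}\rho(I)\le2^{|Z|}$. Jensen's inequality and $\ln x\le x-1$ give
$$\ln4\cdot\mathrm E\big[|Z_1|\mid Z,W\big]\le\ln\frac Q{\ell(Y)}\le|Z|\ln2+\big(2^{-|Z|}Q-1\big)+\Big(\frac1{\ell(Y)}-1\Big).$$
Taking expectations, $\mathrm E|Z_1|\le\mathrm E|Z|/2$.

We now prove the lemma by induction on $k$, for all $\mathcal F$ and $Z$ at once. For $k=0$, either $\emptyset\in\mathcal F$ or $|Z|\ge1$ almost surely, and the claim holds in both cases.

For the step, condition on $W=w$. The law of $Z$ is unchanged, so its sublist $Z_1$ is $\kappa$-spread. For almost every $w$, it lies almost surely in $\{J:J+w\in\mathcal F\}$, which is closed under adding points. Let $W'$ be an independent Poisson($4\kappa k$) sample. The induction hypothesis, averaged over $w$, gives
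$$\mathrm P(W+W'\notin\mathcal F)\le2^{-k}\mathrm E|Z_1|\le2^{-k-1}\mathrm E|Z| .$$
Since $W+W'$ is a Poisson($4\kappa(k+1)$) sample, the induction is complete. ∎

The upper bound is trivial if $\kappa_\epsilon(c)$ is $0$ or $\infty$. Otherwise take $\kappa>\kappa_\epsilon(c)\ge1$, and apply Lemma 3 to the family of lists that $\epsilon$-teach $c$.

Let $N_t$ be an independent Poisson counting process of rate 1. We have $\int_0^\infty\mathrm P(N_t=n)\,dt=1$ for every $n$, and $\mathrm P(\tau_c(\epsilon)>N_t)$ is nonincreasing in $t$. Hence
$$\mathrm E\,\tau_c(\epsilon)=\int_0^\infty\mathrm P(\tau_c(\epsilon)>N_t)\,dt\le4\kappa\sum_{k\ge0}\min\{1,2^{-k}\kappa\}\le4\kappa(\log_2\kappa+3).$$
Let $\kappa\downarrow\kappa_\epsilon(c)$ and apply (1). ∎
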